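\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Cont}{\mathrm{Cont}}
\newcommand{\Env}{\mathrm{Env}}
\newcommand{\cof}{\mathit{cof}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\slow}{\mathit{slow}}
\newcommand{\fast}{\mathit{fast}}
\newcommand{\hold}{\mathit{hold}}
\newcommand{\exptime}{\textsc{exptime}}

\begin{document}
\title{Controller Synthesis \& Limits of Clock Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Zeno run of a timed automaton can be continued from the limit of its clock
values. We prove that timed games of perfect information played in this way,
with Muller conditions and no bound on the nesting of limits, are determined and
\exptime-complete. We then consider a controller that, once per time unit, reads
the clocks exactly and sends one of finitely many commands. It is decidable
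whether it can make given readings converge while meeting a positive combination
of Muller conditions and non-strict inequalities between the limits. If upper
limits are compared instead and convergence is not required, the problem is
undecidable, even without Zeno runs.
\end{abstract}

\section{Introduction}

\paragraph{Timed games.}
Controllers for real-time systems are computed by solving games on timed
automata \cite{AD,MPS}. In such a game infinitely many moves may fit in a
bounded time. These Zeno plays are usually excluded by a hypothesis on the
system, or lost by a player who is blamed for them \cite{AFHMS}. In both cases
nothing happens after the first accumulation point.

\paragraph{Limits of clock values.}
A ball that has bounced infinitely often can still be picked up. Demri and
Nowak \cite{DN} describe such systems by automata on ordinals, and Cachat
\cite{Cachat} solves their control problem, where a computer with a fixed
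frequency faces an infinitely faster plant. These models have no real time. At
the end of his paper Cachat proposes to extend the approach to timed automata,
with a limit transition that gives each clock the limit of its earlier values.

The obstacle is that the usual finite abstraction, the region graph, does not
see limits. The same sequence of regions is compatible with a clock tending to
$1$ and with this clock tending to $1/2$. The players can fight over the
difference, and the fight may last for any countable ordinal.

\paragraph{Our contribution.}
We carry out this extension for games of perfect information, and we locate a
boundary of decidability for control with limits.
\begin{itemize}
\item Timed games with limit transitions and Muller conditions are determined,
and finding the winner is \exptime-complete (Theorem~\ref{thm-zeno}). The number
of clocks and the nesting of limits are arbitrary. So the complexity is the same
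as for ordinary timed reachability games.
\item Suppose that the controller reads the clocks of a possibly Zeno plant at
integer dates, and chooses among finitely many commands. The readings need not
have a limit, and it is her task to stabilize them. We decide whether she can
make given readings converge and satisfy a positive Boolean combination of
Muller conditions and non-strict inequalities between limits
(Theorem~\ref{thm-lim}). The limits need not be prescribed.
\item The same formulas, read with $\limsup$ and without the demand of
convergence, give an undecidable problem (Theorem~\ref{thm-limsup}). This holds
for ordinary timed automata that make a bounded number of steps per time unit.
\end{itemize}
The first proof shows that the winner never has to hold back time alone for more
than a fixed countable number of moves. The second one combines positional
strategies with a Ramsey theorem for ultrametric spaces. It shows that, beyond
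order information, a stabilizing controller only needs to compare lengths of
common prefixes of binary expansions. The third one uses upper limits to compare
values that are never stored at the same time.

\paragraph{Related work.}
B\'erard and Picaronny \cite{BP} decide emptiness for timed automata with
transfinite Zeno runs, a question with one player. Untimed games of ordinal
length are solved by Cristau and Horn \cite{CH} and by Rabinovich \cite{Rab}.
Our Lemma~\ref{lem-finite} is a variant of the result of \cite{CH}, proved by a
recursion in the style of McNaughton and Zielonka \cite{McN,Zie}. Our ticks and
holds adapt the ticks and blames of \cite{AFHMS}. A fight over the convergence
of time also occurs in \cite{RF}, with plays of length $\omega$.

Exibard, Filiot and Khalimov \cite{EFK} solve parity games in which one player
chooses ordered data and the other chooses letters. Our order games have
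essentially these arenas, but our winning conditions depend on the data and not
only on the sequence of order types. The coding of counters by claimed
successors is used in \cite{EFK} over $(\mathbb N,<)$, when both players choose
data. The link between clocks and ordered registers is known \cite{FHL}. The use
of Ramsey theorems to make a function depend only on types is the method of
canonical functions \cite{BoP}, and the Ramsey theorem we need is due to Nguyen
Van Th\'e \cite{NVT}.

\paragraph{Plan of the paper.}
Section~\ref{sec-def} defines the models. Sections~\ref{sec-zeno},
\ref{sec-lim} and~\ref{sec-limsup} lead to the three theorems, and
Section~\ref{sec-ex} gives examples. Three technical lemmas are proved in the
Appendix.

\section{Timed Systems with Limit Transitions}\label{sec-def}

The first uncountable ordinal is $\omega_1$. A nondecreasing sequence of reals
indexed by $\omega_1$ is eventually constant, since its increases contain
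distinct rationals. For Muller and parity games we refer to \cite{GTW}. The
players are the controller Cont (she) and the environment Env (he).

\subsection{Timed Automata}

A \emph{timed automaton with limit transitions} is a tuple $(Q,X,E,\lambda)$,
with finite sets $Q$ of locations, $X$ of clocks and $E$ of edges, and a map
$\lambda:2^E\to Q$. An edge $e=(q,g,R,q')$ has a set $R\subseteq X$ of resets
and a guard $g$, which is a Boolean combination of tests $x<c$ and $x\le c$.
The constants $c$ are natural numbers written in binary, and $M\ge1$ bounds
them. Adding a clock if necessary, we assume that some clock is never reset.

A \emph{state} is a pair $(q,v)$ with $v:X\to\mathbb R_{\ge0}$. The \emph{step}
$(d,e)$ with delay $d\ge0$ is possible from $(q,v)$ if $v+d$ satisfies $g$. It
leads to $(q',(v+d)[R:=0])$. A \emph{run} is a sequence of states
$(q_\beta,v_\beta)$ and steps $(d_\beta,e_\beta)$ indexed by ordinals. Its
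\emph{dates} are $t_\beta=\sum_{\gamma<\beta}d_\gamma$.

For a limit ordinal $\alpha$, let $\cof(\alpha)$ be the set of edges taken
cofinally below $\alpha$. If $\alpha$ is countable and $t_\alpha<\infty$, the
run reaches the state
\[ q_\alpha=\lambda(\cof(\alpha)),\qquad v_\alpha=\lim_{\beta\to\alpha}v_\beta .\]
This limit exists: a clock that is reset cofinally tends to $0$, and the others
are eventually nondecreasing and bounded. A choice among several limit
transitions can be modeled by a further step of delay $0$.

\subsection{Timed Games}

A \emph{timed game} consists of such an automaton, an owner for each location,
two sets $E_p,E_i\subseteq E$ of proposals and interruptions, and two families
$\mathcal F,\mathcal F'\subseteq2^E$. We let $\lambda$, $\mathcal F$ and
$\mathcal F'$ be given by Boolean circuits. A round goes as follows.
\begin{enumerate}
\item The owner of the location proposes a possible step $(d,e)$ with
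$e\in E_p$, and loses if there is none.
\item The other player accepts it, or replaces it by a possible step $(d',e')$
with $e'\in E_i$ and $d'\le d$.
\end{enumerate}
The play goes on through limits. If $t_\alpha=\infty$ at a countable limit
$\alpha$, it stops and Cont wins iff $\cof(\alpha)\in\mathcal F$. If it lasts
$\omega_1$ rounds, it stops and Cont wins iff $\cof(\omega_1)\in\mathcal F'$.
In the last case all late delays are $0$. Strategies may use the whole history.

Turn-based games are the case $E_i=\emptyset$. If Cont owns all locations, we
get the usual situation where the plant may preempt the controller.

\subsection{Clocked Control Problem}\label{sec-problem}

As in \cite{DN,Cachat}, we also consider a controller with a fixed frequency.
A \emph{plant} is a timed automaton with limit transitions, together with a
rational initial state, a set of \emph{sampling locations}, a finite set $\Act$
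of commands and a map $Q\times\Act\to Q$.

At each date $n\in\mathbb N$, Cont reads the location and, for each clock $x$,
the \emph{sample} $x_n=\min(v(x),M+1)$. She chooses a command, which changes the
location according to the map. Env then chooses a run of countable length and
duration at most $1$ that ends in a sampling location, and time elapses until
$n+1$. Env loses if there is no such run.

A \emph{specification} is a set $O$ of \emph{observed} clocks and a formula
$\psi$ built with $\wedge$ and $\vee$ from the atoms
\[ \Inf(q),\qquad \Fin(q),\qquad x\le y\qquad (x,y\in O\cup\{0,\dots,M\}). \]
The first two atoms say that $q$ is read infinitely, or finitely, often. In the
\emph{$\lim$ semantics}, Cont wins an infinite play if $(x_n)$ converges for
every $x\in O$ and $\psi$ holds with $x$ interpreted by $\lim x_n$. In the
\emph{$\limsup$ semantics}, she wins if $\psi$ holds with $x$ interpreted by
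$\limsup x_n$. For each semantics, the \emph{clocked control problem} is:

\smallskip\noindent
{\bf input:} a plant and a specification.\\
{\bf output:} whether Cont has a winning strategy.

\section{Solving Timed Games beyond Zeno Points}\label{sec-zeno}

\subsection{Finite Games of Ordinal Length}

An \emph{ordinal game} has finite sets $V$ of positions and $C$ of colors. A
round from a position is a finite game of perfect information. It ends with a
winner, or with a pair in $C\times V$ that gives the color of the round and the
next position. For each nonempty $P\subseteq C$ we are given a player $w(P)$ and
a map $\Lambda_P:V\to V\cup\{\Cont,\Env\}$. We require:
\begin{quote}
$(*)$ if all rounds in an interval of a play have their colors in $P$, then
$\Lambda_P$ is constant on the positions where these rounds start.
\end{quote}
Let $P$ be the set of cofinal colors at a countable limit. By $(*)$, $\Lambda_P$
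is eventually constant, and its value is the next position or the winner. A play
of length $\omega_1$ with cofinal colors $P$ is won by $w(P)$.

\begin{lemma}\label{lem-finite}
Ordinal games are determined. The winner can be computed in time
$(2|C||V|)^{O(|C|)}$ times a polynomial in the size of the game.

Moreover, let player $i$ win, and let $H,Z\subseteq C$ be disjoint sets such
that $w(P)\ne i$ whenever $P\subseteq H\cup Z$ meets $H$. Then $i$ has a winning
strategy under which, in every interval of rounds colored in $H\cup Z$, the
rounds colored in $H$ have order type at most $\omega^{2|C|}$.
\end{lemma}

\begin{proof}
For $P\subseteq C$ and $\Theta\subseteq(C\setminus P)\times V$, let
$G(P,\Theta)$ be the game modified as follows. It stops after the first round
whose color is outside $P$, and Cont then wins iff the outcome of this round is
in $\Theta$. We prove the claims for $G(P,\Theta)$ by induction on $n=|P|$, with
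the bound $\omega^{2n}$. For $n=0$ there is a single round.

Let $P=\{c_1,\dots,c_n\}$. For $U\subseteq V$, let $f_j(U)$ be the winning
region of Cont in $G(P\setminus\{c_j\},\Theta\cup(\{c_j\}\times U))$. The map
$f=f_1\circ\dots\circ f_n$ is monotone. A \emph{lap} consists in playing until
$c_1$ is seen, then until $c_2$ is seen, and so on up to $c_n$. By chaining $n$
strategies given by induction, Cont can ensure from $f(U)$ that she wins or that
a lap is completed in $U$. Likewise, from outside $f(U)$, Env can ensure that he
wins or that a lap is completed outside $U$.

Let $\mu\subseteq\nu$ be the least and greatest fixed points of $f$. Since $V$
is finite, Cont wins from $\mu$ within finitely many laps, and so does Env from
$V\setminus\nu$. From $v\in\nu\setminus\mu$, each player can ensure either a win
or $\omega$ complete laps: Cont ends each lap in $\nu$, and Env ends each lap
outside $\mu$. After $\omega$ laps the cofinal set is $P$, so by $(*)$ the play
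reaches $u=\Lambda_P(v)$.
\begin{enumerate}
\item[(a)] If $u$ is a player, or a position outside $\nu\setminus\mu$, then the
winner at $u$ wins from $v$, in fewer than $\omega\cdot2$ laps.
\item[(b)] If $u\in\nu\setminus\mu$, each player can go on in the same way,
because by $(*)$ every countable limit of laps leads to $u$ again. So each can
ensure a win or $\omega_1$ laps, and $w(P)$ wins from $v$.
\end{enumerate}
This proves determinacy. The two fixed points cost at most $2n(|V|+1)$ recursive
calls, which gives the time bound.

Finally take an interval colored in $H\cup Z$. Each play of a smaller game
contributes to it $H$-rounds of order type at most $\theta=\omega^{2n-2}$. If
$P\subseteq Z$, only the last round of the play can be an $H$-round. If
$P\not\subseteq H\cup Z$, the interval contains no complete lap, so it meets at
most two laps. In the remaining case $w(P)\ne i$, so $i$ does not win by (b),
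and there are fewer than $\omega\cdot2$ laps. The order type is thus at most
$\theta\cdot n\cdot\omega\cdot2\le\omega^{2n}$.
\qed
\end{proof}

\subsection{A Region Game with Ticks}

\paragraph{Regions.}
Two valuations are in the same \emph{region} if they agree on the numbers
$\min(\lfloor v(x)\rfloor,M+1)$, on which clocks are integers, and on the order
of the fractional parts of all clocks, including those above $M$. Given $v$, let
$r_0=0$ and let $r_1<r_2<\cdots$ be the positive delays after which some clock
is an integer. The delay $r_j$ has \emph{class} $2j$, and the delays in
$(r_j,r_{j+1})$ have class $2j+1$. As in \cite{AD}, the region of $v$ and the
class of $d$ determine the region of $v+d$. They also determine whether
$d\le M+2$. These notions apply to any nonempty set of clocks.

We may forbid proposals longer than $M+2$. Indeed, the winner of the restricted
game can treat a longer proposal as if it were shortened by an integer to lie in
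$(M+1,M+2]$. The interruptions stay legal. The true and imagined valuations
differ only on clocks that exceed $M$ in both. Since shortened delays exceed
$1$, the two plays also diverge together.

\paragraph{Deadlines.}
The \emph{deadline} at stage $\beta$ is $b_\beta=t_\beta+r_1$, where $r_1$ is
computed from $v_\beta$. Thus $t_\beta<b_\beta\le t_\beta+1$. A round is
\emph{calm} if it preserves the deadline. This happens iff its delay has class
at most $1$ and it does not reset all the clocks whose fractional part is
maximal in $v_\beta$. (Here we use the clock that is never reset.) So calmness
depends only on the region, the class and the edge.

\begin{lemma}\label{lem-deadline}
Let $\alpha$ be a countable limit with $t_\alpha<\infty$, and let $S$ be the set
of clocks that are not reset cofinally. For all large $\beta<\alpha$, $b_\beta$
is a constant $b$, which is also the deadline computed from $S$ alone. We have
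$t_\alpha\le b$, and if $t_\alpha<b$ then $b_\alpha=b$.
\end{lemma}

\begin{proof}
For $x\in S$, the next date at which $x$ is an integer eventually changes only
by positive integers, and it is at most $t_\alpha+1$. So these dates are all
constant from some stage $\gamma$ on. Let $b\le t_\gamma+1$ be the least of
them. A clock that is reset after stage $\gamma$ cannot be a positive integer
before $t_\gamma+1$, so it cannot give an earlier deadline. This applies to all
clocks outside $S$ at all late stages, and at stage $\alpha$, where they are $0$.
\qed
\end{proof}

The only thing that regions miss is therefore whether $t_\alpha=b$. We let the
players announce, step by step, whether they are making progress towards $b$.

\paragraph{Game.}
The positions of the \emph{region game} are triples $(q,\rho,\iota)$ of a
location, a region and a bit. Its delays are
\[ 0<\slow<\fast<2<3<\cdots, \]
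where numbers are classes and $\slow,\fast$ are two copies of class $1$. A round
is played as in the timed game, with these delays in this order, and it sets the
bit to $0$. Its color consists of the edge taken and a \emph{kind}. The kind is
\emph{jump} if the round starts with bit $1$ or is not calm. Otherwise it is
\begin{itemize}
\item \emph{zero} if the delay taken is $0$,
\item \emph{tick} if the delay taken is $\fast$,
\item $\hold_i$ if the delay taken is $\slow$ and $i$ is the first player who
named $\slow$ in this round.
\end{itemize}

Let $P$ be a set of colors and $E_P$ the set of its edges. If $P$ contains a
jump, $\Lambda_P$ is the constant Cont when $E_P\in\mathcal F$, and the constant
Env otherwise. Suppose that $P$ contains no jump. Let $S$ be the set of clocks
that $E_P$ does not reset. Put $\kappa(P)=0$ if all kinds in $P$ are zero,
$\kappa(P)=2$ if $P$ contains a tick, and $\kappa(P)=1$ otherwise. Then
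\[ \Lambda_P(q,\rho,\iota)=(\lambda(E_P),\rho',\iota'). \]
Here $\rho'$ is obtained by restricting $\rho$ to $S$, applying a delay of class
$\kappa(P)$ relative to $S$, and setting the other clocks to $0$. The bit
$\iota'$ is $1$ iff $\kappa(P)=2$.

If all kinds in $P$ are zero, then $w(P)=\Cont$ iff $E_P\in\mathcal F'$. For the
other sets, $w(P)=\Env$ iff $P$ contains the kind $\hold_{\Cont}$. In
particular, a player who holds back time alone for $\omega_1$ rounds loses.

Let us check $(*)$ for $P$ without jump, by induction along the play. Let
$\rho^+$ be the restriction of $\rho$ to $S$, followed by a delay of class
$\min(1,\kappa(P))$. The value of $\Lambda_P$ depends only on $\rho^+$. A round
colored in $P$ acts on $S$ as a delay of class at most $\min(1,\kappa(P))$,
which preserves $\rho^+$. So does a limit inside the interval. Indeed, its
cofinal set $P'$ is included in $P$, and $\kappa(P')\ne2$ because the next round
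is not a jump.

\begin{lemma}\label{lem-sim}
The winner of the region game from $(q,\rho,0)$ wins the timed game from every
state $(q,v)$ with $v\in\rho$.
\end{lemma}

\begin{proof}
Let $i$ be the winner. Take the strategy of Lemma~\ref{lem-finite}, where $H$
and $Z$ are the colors of kind $\hold_i$ and zero. As $\omega^{2|C|}$ is
countable, we can fix positive reals $\varepsilon_\xi$, for
$\xi\le\omega^{2|C|}$, whose sum is at most $1/2$.

Player $i$ maintains a play of the region game that follows this strategy. We
show by induction that it has the same edges and regions as the timed play, and
that at a limit the bit is $1$ iff $t_\alpha=b$ in Lemma~\ref{lem-deadline}.

\emph{One round.} Let $t$ be the date and $b$ the deadline. Let $s$ be the
supremum of the dates at which earlier jumps and ticks ended, or $0$ if there is
none, and put $m=(s+b)/2$. The \emph{current stretch} consists of the rounds
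played after all these jumps and ticks. Delays of class other than $1$ are
translated by their class. For class $1$ the rules are as follows.
\begin{itemize}
\item A delay of the opponent is read as $\slow$ if it ends before $m$ or
interrupts a $\slow$ proposal. Otherwise it is read as $\fast$.
\item To play $\fast$, player $i$ picks a positive delay that ends in $[m,b)$.
\item To play $\slow$ when $t<m$, player $i$ picks a positive delay that ends
before $m$. When $t\ge m$, the delay is positive and at most
$\varepsilon_\xi(b-m)$, where $\xi$ is the order type of the $\hold_i$ rounds in
the current stretch. We have $\xi\le\omega^{2|C|}$ by Lemma~\ref{lem-finite}.
\end{itemize}
When $i$ interrupts with the abstract delay that was proposed, $i$ uses the
proposed real delay. When $i$ answers $\fast$ by $\slow$, the delay is taken
below the proposed one. All moves are then legal in both games.

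Along a stretch, $s$, $b$ and $m$ are constant, by calmness and by
Lemma~\ref{lem-deadline} at limits with bit $0$. The stretch starts at date
$s<m$. Each of its rounds that starts before $m$ ends before $m$. A round that
starts at or after $m$ cannot be held by the opponent, so its delay is $0$ or at
most $\varepsilon_\xi(b-m)$, with a new $\xi$ each time. Hence
\begin{equation}\label{eq-stretch}
t\le m+(b-m)/2<b\qquad\mbox{throughout a stretch.}
\end{equation}
The same sum shows that the delays chosen for $\slow$ do have class $1$.

\emph{Countable limits.} Let $P$ be the cofinal set of colors at $\alpha$.
Suppose that $t_\alpha<\infty$. By Lemma~\ref{lem-deadline} all late rounds are
calm, and late limits $\beta<\alpha$ have bit $0$ since $t_\beta<b_\beta=b$. So
$P$ contains no jump. Conversely, if $P$ contains no jump, the deadline is
preserved by all late rounds and limits, so $t_\alpha<\infty$. Thus the two
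plays stop together, with the same winner.

Suppose that they go on. If $P$ contains a tick then $t_\alpha=b$, because each
tick at least halves $b-s$. Otherwise all late rounds lie in one stretch, and
$t_\alpha<b$ by (\ref{eq-stretch}). Moreover $t_\beta=t_\alpha$ for large
$\beta$ iff all kinds in $P$ are zero. So for large $\beta$ the delay
$t_\alpha-t_\beta$ has class $\kappa(P)$ relative to $S$, and $\Lambda_P$ gives
the right region and bit.

\emph{Length $\omega_1$.} All late delays are $0$. Jumps are not cofinal, since
they would then be cofinal in a countable limit, where the play would stop. So
all cofinal kinds are zero, and $\mathcal F'$ decides both plays.
\qed
\end{proof}

\begin{theorem}\label{thm-zeno}
Timed games with limit transitions, as defined in Section~\ref{sec-def}, are
determined. The winner depends only on the initial location and region, and
deciding whether it is Cont is \exptime-complete.
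\end{theorem}

\begin{proof}
The region game has exponential size and at most $5|E|$ colors, so
Lemmas~\ref{lem-finite} and~\ref{lem-sim} give everything but hardness.
Turn-based timed reachability games are \exptime-hard \cite{JT}. They are the
special case where Env is stuck at the target, $\mathcal F=\emptyset$, and
$\lambda$ leads to a location where Cont is stuck.
\qed
\end{proof}

The games stay decidable if $\mathcal F$ is replaced by a monadic second-order
sentence about the sequence of edges. Indeed, over countable ordinals such a
sentence is effectively equivalent to a deterministic automaton whose limit
transitions depend on the set of cofinal states \cite{Buchi}, and we can take
the product with it. This covers the logics $\mathrm{LTL}(\omega^k)$ of
\cite{DN}.

\section{Solving the Control Problem for Limits}\label{sec-lim}

\subsection{From Plants to Order Games}

The \emph{order type} of a tuple tells which comparisons $x_r\le x_s$ hold. An
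\emph{order game} has finite sets $Q$ of locations and $\Act$ of commands, $k$
registers with values in $(0,1)$, and a rational initial position. Its moves are
given by a set $\Delta$ of tuples $(q,a,\tau,q')$, where $\tau$ is an order type
of $2k$-tuples. From $(q,x)$, Cont chooses a command $a$. Then Env chooses
$(q',x')$ such that $(q,a,\tau,q')\in\Delta$ for the order type $\tau$ of
$(x,x')$, and he loses if he cannot. Specifications are as in
Section~\ref{sec-problem}, with observed registers instead of clocks and
constants.

\begin{lemma}\label{lem-transl}
(1) The clocked control problem for $\lim$ reduces effectively to order games
with the $\lim$ semantics.
(2) Order games with the $\limsup$ semantics reduce effectively to the clocked
control problem for $\limsup$, with one observed clock per observed register,
and a plant that makes a bounded number of steps per time unit.
\end{lemma}

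See the Appendix for the proof. In (1), Theorem~\ref{thm-zeno} is used to
summarize the transfinite runs between two samples. Next we remove the formula
$\psi$. A \emph{convergence game} is an order game where Cont only has to make
the observed registers converge.

\begin{lemma}\label{lem-pure}
Order games with the $\lim$ semantics reduce effectively to convergence games.
\end{lemma}

\begin{proof}
For each atom $x\le y$ we add two unobserved registers $a<b$, which Env may
change at will. The location records whether the last round \emph{refutes} the
atom, meaning that $a,b$ were unchanged and $y<a<b<x$. We replace the atom by
``infinitely many rounds do not refute it''. On a convergent play the old atom
implies the new one. As $\psi$ is positive, a winning strategy stays winning.

Conversely, Cont can use a winning strategy of the new game by imagining the
following choices of Env. He keeps $a,b$ if $x\le y$ or $y<a<b<x$, and otherwise
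he moves them to the points that trisect $[y,x]$. If $\lim y<\lim x$, any
sufficiently late such move is the last one, so all late rounds refute the atom.
On these plays the new atom implies the old one, and she wins.

The formula is now a Muller condition. With a latest appearance record
\cite{GTW} it becomes a parity condition: the least priority seen infinitely
often must be even. For each odd priority $p$, add registers $l_p<r_p$ and an
observed register $y_p$. A bit in the location says whether $y_p=l_p$ or
$y_p=r_p$, and each visit to priority $p$ flips this bit. After each visit to a
priority smaller than $p$, we insert rounds in which Env cuts $(l_p,r_p)$ in two
and Cont selects the part that becomes the new $(l_p,r_p)$.

If the least recurring priority $p$ is odd, then $(l_p,r_p)$ is eventually fixed
and $y_p$ diverges. So a winning strategy of the convergence game gives one of
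the previous game, where Cont imagines cuts at midpoints. Conversely, let Cont
follow a winning strategy and always select a shortest part. The least recurring
priority $e$ is even. For odd $p>e$ the intervals shrink to a point, and for odd
$p<e$ the register $y_p$ is eventually constant.
\qed
\end{proof}

\subsection{A Solution with Shapes}

\paragraph{Trees and shapes.}
A \emph{tree} is a set $T=\{0,\dots,W-1\}^m$ of words, called leaves, in the
lexicographic order. Let $\delta(u,u')\in\{1,\dots,m\}$ be the first index at
which $u$ and $u'$ differ, with $\delta(u,u)=\infty$. The \emph{shape} of a
tuple $x$ consists of its order type and the order type of the numbers
$\delta(x_r,x_s)$. Tuples of reals in $(0,1)$ also have shapes, through their
binary expansions that do not end in $1^\omega$. An \emph{embedding} is a map
that preserves the shapes of all tuples.

\begin{lemma}\label{lem-ramsey}
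For every tree $T'$ and all $k,c$ there is a tree $T$ with the following
property. For every coloring of $T^k$ with $c$ colors, there is an embedding
$\varphi:T'\to T$ such that the color of $\varphi(x)$ depends only on the shape
of $x\in(T')^k$.
\end{lemma}

The Appendix derives this from \cite{NVT}.

\paragraph{Shape strategies.}
Fix a convergence game. A \emph{shape strategy} $\sigma$ chooses the command
from the location and the shape of the registers. There are finitely many such
strategies. Since $\Delta$ only refers to order types, the game can also be
played with values in a tree. A position over a tree is \emph{initial} if it has
the initial location and order type.

Let $(q_0,x^0),\dots,(q_n,x^n)$ be a finite play over a tree that starts in an
initial position and follows $\sigma$. It is an \emph{oscillation} of $\sigma$
if there are $j\le l<n$ and an observed register $r$ such that $q_j=q_n$, the
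tuples $x^j$ and $x^n$ have the same order type, and
\begin{equation}\label{eq-osc}
\delta(x^l_r,x^{l+1}_r)<\delta(x^j_s,x^n_s)\qquad\mbox{for every register }s.
\end{equation}
So all registers come back, with a precision finer than one of the moves of $r$.

\begin{lemma}\label{lem-decide}
It is decidable whether a shape strategy has an oscillation over some tree.
\end{lemma}

The proof, in the Appendix, is a search in a finite graph of shapes. The main
point is the following.

\begin{proposition}\label{prop-shape}
A shape strategy without oscillation is winning. If Cont wins the convergence
game, then some shape strategy has no oscillation.
\end{proposition}

\begin{proof}
Suppose that an observed register $r$ diverges in a real play that follows
$\sigma$. Then for some $h$ its first $h$ binary digits change infinitely often.
There are stages $j<n$, with such a change between them, that have the same
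location, the same order type and the same first $h$ digits in every register.
Cut all expansions at a length that separates the distinct values seen up to
stage $n$. This gives an oscillation, and proves the first claim.

Assume now that Cont has a winning strategy, of any kind.

\emph{A finite game.} For a tree $T$, let $G_T$ be the following parity game on
$Q\times T^k$. From $(q,x)$, Cont chooses a command and Env has two options.
\begin{itemize}
\item He can \emph{move} to some $(q',x')$ allowed by $\Delta$. The priority is
$2h+1$, where $h$ is the least $\delta(x_r,x'_r)$ over the observed registers.
\item He can \emph{refresh}, that is, go to any $(q,x')$ such that $x'$ has the
order type of $x$. The priority is $2h$, where $h$ is the least
$\delta(x_s,x'_s)$ over all registers.
\end{itemize}
In both cases the priority is $2m+2$ if $h=\infty$. Cont wins if the least
recurring priority is even.

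\emph{Cont wins $G_T$ from every initial position.} A \emph{frame} assigns an
open interval $I_u$ to each prefix $u$ of a leaf, and a point $e(u)\in I_u$ to
each leaf. The empty word gets $(0,1)$. The intervals of the children of $u$ lie
in $I_u$, in increasing order, and have disjoint closures. Suppose that the
intervals of the words shorter than $h$ are given. Then any increasing partial
map, which sends leaves into the given intervals of their prefixes, extends to a
frame. One first extends it to all leaves, by density, and then takes thin
neighborhoods of the convex hulls of the images of subtrees.

Cont maintains a frame and a real play that follows her winning strategy. When
the position in $G_T$ is $(q,x)$, the real position is $(q,e(x))$. She copies
the real command. A move to $(q',x')$ is copied as the real move to
$(q',e(x'))$, which is legal because $e$ is increasing. After a refresh of
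priority $2h$ with $h\le m$, the real play does not advance. She keeps the
intervals of the words shorter than $h$, and takes a new frame that sends each
$x'_s$ to the old point $e(x_s)$. This is possible because $x$ and $x'$ have the
same order type and the same first $h-1$ digits.

Suppose that the least recurring priority is $2h+1$. Then the intervals of the
words of length at most $h$ are eventually fixed. Infinitely often, an observed
register passes between the intervals of two siblings of length $h$. These
finitely many pairs are at positive distance, so some observed register diverges
in the real play. This is a contradiction.

\emph{Extracting a shape strategy.} Suppose that every shape strategy has an
oscillation. As there are finitely many, one tree $T'$ carries an oscillation of
each. Take $T$ from Lemma~\ref{lem-ramsey}, with $c=|\Act|^{|Q|}$. By positional
determinacy \cite{GTW}, one positional strategy $\pi:Q\times T^k\to\Act$ wins
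$G_T$ from all initial positions. Color $x\in T^k$ by the map
$q\mapsto\pi(q,x)$. On some embedded copy of $T'$, the strategy $\pi$ then
agrees with a shape strategy $\sigma$.

The image of the oscillation of $\sigma$ is a sequence of moves that follows
$\pi$ and satisfies (\ref{eq-osc}). Let $h$ be the left side of (\ref{eq-osc})
in $T$. Env can close a cycle by a refresh from $x^n$ to $x^j$, whose priority
is at least $2h+2$. The cycle contains a move of priority at most $2h+1$, so its
least priority is odd. By repeating it Env defeats $\pi$, a contradiction.
\qed
\end{proof}

\begin{theorem}\label{thm-lim}
The clocked control problem of Section~\ref{sec-problem} is decidable in the
$\lim$ semantics. If Cont wins, one can construct a winning strategy that uses
finitely many control states and finitely many real registers.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem-transl}(1) and~\ref{lem-pure}, and test each shape
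strategy with Lemma~\ref{lem-decide}. This is correct by
Proposition~\ref{prop-shape}. The resulting controller stores the location and
the auxiliary registers of the convergence game. It updates them as in
Lemma~\ref{lem-pure}, and chooses its command from the current shape.
\qed
\end{proof}

\section{Upper Limits Are Undecidable}\label{sec-limsup}

\paragraph{Game.}
Fix a deterministic two-counter machine. Its instructions are increments and
tests of the form ``if zero jump, else decrement''. It starts with both counters
at $0$, and we may assume that it starts by an increment. We build an order game
in which Env simulates the machine again and again.

A register $o$ never changes and stands for $0$. Each counter is a register
$c\ge o$, and its zero test is $c=o$. The location stores the instruction and
the parity of each counter, which flips at each increment or decrement. When the
machine halts, the game visits a location $\mathit{halt}$, resets the counters
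and their parities, and restarts.

To change a counter, Env chooses $o\le a<m<b$. For an increment he must take
$a=c$, and $c$ becomes $b$. For a decrement he must take $b=c$, and $c$ becomes
$a$. The old and new parities of the counter give opposite parities to the
\emph{points} $a$ and $b$. The \emph{interval} $[a,m]$ gets the parity of $a$,
and $[m,b]$ gets the parity of $b$. So each change shows one point and one
interval of each parity.

There are six observed registers $x_p,y_p,z_p$, for $p\in\{0,1\}$. After each
change, and for each $p$, Cont may copy the ends of the interval of parity $p$
into $(x_p,y_p)$. Independently, she may copy the point of parity $1-p$ into
$z_p$. At the very first change all copies are compulsory. The formula is
\[ \psi\;=\;\Fin(\mathit{halt})\ \vee\ (x_0\le z_0\le y_0)\ \vee\ (x_1\le z_1\le y_1). \]

\begin{lemma}\label{lem-machine}
Cont wins this game in the $\limsup$ semantics iff the machine does not halt.
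\end{lemma}

\begin{proof}
Suppose that the machine halts. Env repeats its true computation. He codes $n$
by $o+n\eta$ for a small fixed $\eta$, and takes midpoints for $m$. In these
units the intervals of parity $p$ are $[n-\frac12,n]$ and $[n,n+\frac12]$ with
$n\equiv p\pmod 2$. Finitely many are used, and their left and right ends are
ordered in the same way. Hence $[\limsup x_p,\limsup y_p]$ is one of them. It
does not contain $\limsup z_p$, which is an integer of the other parity. So
$\psi$ fails.

Suppose that the machine does not halt. Cont treats each $p$ separately. Let
$I_n$ be the interval of parity $p$, and $w_n$ the point of parity $1-p$, shown
at the $n$th change. A \emph{cell} of depth $h$ is an interval
$((j-1)2^{-h},(j+1)2^{-h})$ with $0\le j\le2^h$. It becomes \emph{active} once
it has met some $I_n$ and contained some $w_{n'}$, with $n,n'\ge h$. After a
cell becomes active, Cont copies the next $I_n$ that meets it and the next $w_n$
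that lies in it. She makes no other optional copy, so each cell causes at most
two copies.

Consider a play that visits $\mathit{halt}$ infinitely often. Let $K_p$ be the
closed set of those $u\in[0,1]$ such that every neighborhood of $u$ meets $I_n$
for infinitely many $n$ and contains $w_n$ for infinitely many $n$. Any point at
which infinitely many active cells accumulate belongs to $K_p$, because their
depths tend to infinity.

Assume that $K_p\ne\emptyset$ and let $u=\max K_p$. At every depth some cell
contains $u$. This cell becomes active and causes both copies. So there are
infinitely many copies of each sort, and
\[ \limsup y_p\ge u,\qquad \limsup z_p\ge u. \]
For each $\varepsilon>0$, only finitely many active cells reach beyond
$u+\varepsilon$. Hence
\[ \limsup x_p\le u,\qquad \limsup z_p\le u, \]
and $\psi$ holds.

It remains to rule out $K_0=K_1=\emptyset$. In that case, by compactness, there
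is $N$ such that no point shown after the $N$th change lies in an interval of
the other parity shown after the $N$th change. Take one complete simulation
after that stage, from a restart to $\mathit{halt}$. Each of its points has only
one parity, since it lies in an interval of its own parity. List these points in
increasing order, and let $\chi(u)$ count the changes of parity in the list up
to $u$. The least point is $o$, so $\chi(o)=0$.

For each triple $a<m<b$ of this simulation, the points in $[a,m]$ have the
parity of $a$ and those in $[m,b]$ have the parity of $b$. Therefore
$\chi(b)=\chi(a)+1$. A zero branch is taken only with $\chi(c)=0$, and a
decrement only with $\chi(c)\ge1$. So $\chi$ turns the simulation into a true
halting computation, a contradiction.
\qed
\end{proof}

Together with Lemma~\ref{lem-transl}(2), this gives the last result.

\begin{theorem}\label{thm-limsup}
The clocked control problem of Section~\ref{sec-problem} is undecidable in the
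$\limsup$ semantics. This holds with six observed clocks, and for plants that
make a bounded number of steps per time unit.
\end{theorem}

\section{Examples}\label{sec-ex}

\paragraph{A ball and a deadline.}
Take two clocks $x,y$, initially $0$. Env owns the initial location
$\mathit{fly}$ and proposes a loop $\mathit{bounce}$, which has guard
$y>0\wedge x<1$ and resets $y$. Every limit leads to a location $\mathit{rest}$,
owned by Cont. Her only proposal there is $\mathit{lift}$, with guard $x<1$.

Suppose first that she wins by taking $\mathit{lift}$ once. Without
interruptions, Env always plays $\fast$, the ball stops at $x=1$, and she loses.
If she may interrupt with a copy of the loop, she always answers $\slow$ and
wins.

Now keep the interruptions, let $\mathit{lift}$ lead back to $\mathit{fly}$, and
let her win every play in which she is never stuck. She can survive any
countable number of rounds fixed in advance, by using summable delays. Yet she
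loses, because $\omega_1$ positive delays do not fit below $1$. An abstraction
that always lets her keep $x<1$ at the next limit gives the wrong winner. In the
region game, a play of length $\omega_1$ in which she keeps holding is lost by
the definition of $w$.

\paragraph{Regions do not suffice to stabilize.}
Consider the gadget of Lemma~\ref{lem-pure} alone. Env cuts $(l,r)$ at a point
$u$, Cont keeps one part, and the observed register alternates between the two
ends. If her strategy depends only on the history of order types, Env can
predict each choice. He makes the discarded parts so small that the length stays
bounded away from $0$, and he wins. A shape strategy wins for her: keep the part
whose ends share the longer binary prefix. Since one of $\delta(l,u)$ and
$\delta(u,r)$ exceeds $\delta(l,r)$, the length tends to $0$.

\section{Perspectives}

Theorem~\ref{thm-lim} uses two restrictions: the inequalities between limits are
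non-strict, and Cont does not choose real values. We do not know whether either
can be removed, nor the exact complexity of the problem.

Our controllers read exact values, whereas those of \cite{Cachat} have partial
observation. It remains to combine hidden clocks with limits of observed ones.
One could also allow events to accumulate from the right, which leads to timed
games on linear orderings that are not ordinals.

\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem-transl}(1).}
The possible samples at date $n+1$ depend only on the location, the command and
the samples at date $n$. We store the location and the integer parts of the
samples in the location of the order game. Its registers hold the fractional
parts and the constants $0$ and $1$. All these values are moved into $(0,1)$ by
$u\mapsto(1+u)/3$.

For each observed clock or constant $x$, and for $0\le j\le M$, we add an
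observed register holding $x^{(j)}=\min(1,\max(0,x-j))$. It is a copy of $0$, of
$1$ or of a fractional part. Each $x^{(j)}$ is a continuous nondecreasing
function of $x$, and $x=\sum_jx^{(j)}$. So $x$ converges iff all $x^{(j)}$ do,
and the atom $x\le y$ becomes $\bigwedge_jx^{(j)}\le y^{(j)}$.

We check that the moves depend only on order types. Let $g$ be an increasing
bijection of $\mathbb R$ with $g(0)=0$ and $g(t+1)=g(t)+1$. The value of a clock
is the current date minus an origin, which is the date of its last reset or a
limit of such dates. Apply $g$ to all dates and origins in one period, including
the origins of the values at its start. Comparisons of differences with integers
are preserved. So are limits, because $g$ is continuous. We get another run, and
each sample $u$ is replaced by $-g(-u)$. These maps induce all increasing
bijections of $[0,1]$ on the fractional parts. Hence whether a move exists
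depends only on the command, the two locations of the order game, and the joint
order type of the old and new registers.

To compute $\Delta$, choose rational old and new samples for each candidate
move, and rescale time so that they become integers. Add a clock for the elapsed
time. From the desired sampling location, add an edge to a target, whose guard
says that one period has elapsed and that the samples are the desired ones. Give
all locations but the target to Cont, let Env be stuck at the target, and put
$E_p=E$ and $E_i=\mathcal F=\mathcal F'=\emptyset$. The move exists iff Cont
wins this timed game from the state given by the command and the old samples.
Theorem~\ref{thm-zeno} decides this.
\qed

\paragraph{Proof of Lemma~\ref{lem-transl}(2).}
Each register $r$ gets two clocks, which are called old and new and exchange
their roles at each period. An observed register also gets an observed clock,
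which is reset together with the new clock. At date $n$ the old clock has the
value $x_r$, so it equals $1$ at date $n+1-x_r$. Resetting the new clock at date
$n+1-x'_r$ gives it the sample $x'_r$.

After the command $a$ in $q$, the plant chooses $(q,a,\tau,q')\in\Delta$. It
then follows a path with one edge for each class of equal entries of $\tau$, in
decreasing order. This edge tests that the old clocks of the class equal $1$,
and resets the new clocks of the class. A last edge enters the sampling location
$q'$ at date exactly $n+1$. One auxiliary clock enforces this date, and another
one makes all delays positive. Sampling locations are left only by commands.

The path can be completed with new samples $x'$ iff $x'\in(0,1)^k$ and $(x,x')$
has type $\tau$. It has at most $2k+1$ edges. Each location $q$ now has two
copies, for the two roles of the clocks, so $\Inf(q)$ becomes a disjunction and
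$\Fin(q)$ a conjunction.
\qed

\paragraph{Proof of Lemma~\ref{lem-ramsey}.}
Fix a set of distances, and consider the finite ultrametric spaces with these
distances, linearly ordered so that balls are intervals. Nguyen Van Th\'e
\cite{NVT} proves that they form a Ramsey class. That is, for such spaces $A,B$
and every $c$, there is such a space $D$ in which every $c$-coloring of the
ordered isometric copies of $A$ is constant inside some copy of $B$.

With the distance $2^{-\delta}$, a tree of depth $m$ is such a space. Every such
space with distances in $\{2^{-1},\dots,2^{-m}\}$ has a copy in a tree of depth
$m$, obtained by numbering the subballs of each ball from left to right. Define
the \emph{profile} of a $k$-tuple as its order type together with the actual
numbers $\delta(x_r,x_s)$. The tuples of a given profile correspond bijectively
to the copies of one ordered space $A$.

Let $T'$ have width $W'$ and depth $m'$. For any $m$, apply the theorem once for
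each profile. We get a tree $T$ of depth $m$ such that, for every coloring of
$T^k$, the color depends only on the profile inside some ordered isometric copy
of $\{0,\dots,W'-1\}^m$. A profile is a shape together with a subset of
$\{1,\dots,m\}$, whose size is less than $k$ and is fixed by the shape. Choose
$m$ large in terms of $m'$, $k$ and $c$. The classical Ramsey theorem, applied
once for each shape, gives a set $L$ of $m'$ indices such that the color of the
profiles over $L$ depends only on their shape. The words whose digits outside
$L$ are $0$ form the required copy of $T'$.
\qed

\paragraph{Proof of Lemma~\ref{lem-decide}.}
Let $\mathbb U$ be the set of maps $\mathbb Q\to\mathbb Q$ with finite support.
Define $\delta$ and the lexicographic order on $\mathbb U$ by the least index of
difference. Every tree embeds in $\mathbb U$, and every finite subset of
$\mathbb U$ embeds in a tree. So we may look for oscillations over $\mathbb U$.

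We claim that if finite tuples $x,y$ over $\mathbb U$ have the same shape, then
for every $u$ there is $u'$ such that $(x,u)$ and $(y,u')$ have the same shape.
Using an increasing bijection of the index set, we may assume that
$\delta(x_r,x_s)=\delta(y_r,y_s)$ for all $r,s$. The case where $u$ occurs in
$x$ is clear. Otherwise let $h=\max_r\delta(u,x_r)$, and let $B$ be the set of
those $r$ that attain it. The $y_r$ with $r\in B$ agree below $h$, and their
values at $h$ are ordered like the $x_r(h)$. Let $u'$ agree with them below $h$
and vanish above $h$. Choose $u'(h)$ among the $y_r(h)$ in the place that $u(h)$
has among the $x_r(h)$, for $r\in B$. This gives the right order and the right
value of $\delta$ for $r\in B$. For $s\notin B$, the element $u$ compares with
$x_s$ as any $x_r$ with $r\in B$ does, at the same index. The same holds for
$u'$ and $y_s$, which proves the claim.

To find an oscillation, follow a play and guess the stages $j$ and $l$ and the
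register $r$. Remember the current location, the location $q_j$, and the joint
shape of the current tuple, of $x^j$ and of $(x^l_r,x^{l+1}_r)$, as far as they
have been guessed. These data decide the command of $\sigma$ and the final
conditions. They form a finite graph. Its edges are computable, because every
shape of an $n$-tuple occurs in $\{0,\dots,n-1\}^n$. Every play over $\mathbb U$
gives a path, and by the claim every path lifts to a play. So the question is
one of reachability in this graph.
\qed

\end{document}
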